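# Distributed Image Reconstruction from Few Measurements with Nearly Linear Communication for Every Shared Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the communication needed to reconstruct an $n$-pixel image from $m$ linear measurements held by the $m$ nodes of a connected network. Each node has one row of the sensing matrix and a Lipschitz convex loss. All nodes know the regularizer, which may be any closed proper convex function with bounded domain. With shared randomness and unrestricted local computation, we show for $m\le n$ that accuracy $\varepsilon$ is reached with $\tilde O(n+m^{3/2}n^{1/2})$ bits on each link, where $\tilde O$ hides powers of $\log(n/\varepsilon)$. Collecting the rows costs $\tilde O(mn)$ bits. For $m\le n^{1/3}$ our bound is the cost of transmitting the image once, up to logarithmic factors, and it is optimal up to such factors on every tree. No smoothness, separability or condition number is assumed. The algorithm follows a path of the entropic barrier with heavily compressed steps, whose errors are controlled by Klartag's Poincaré inequality for log-concave measures.

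**Keywords** Distributed optimization · Communication complexity · Image reconstruction · Entropic barrier · Sketching

**Mathematics Subject Classification** 90C25 · 68Q11 · 49N45

## 1 Introduction

### 1.1 Problem Formulation

A large class of non-smooth image reconstruction problems has the form

$$\min_{x\in\mathbb R^n}\ P(x):=\frac1m\sum_{i=1}^m f_i(a_i^{\mathrm T}x)+R(x).\tag{1.1}$$

Here $a_i^{\mathrm T}$ is a row of the sensing matrix $A$, the loss $f_i$ contains the $i$-th measurement, and $R$ combines the regularizer with the constraints. A typical $R$ is total variation (TV) plus the indicator function of a box.

Ye [22] proposed to give each pair $(a_i,f_i)$ to one computing unit and to solve (1.1) by a consensus primal-dual method, called COMMON. Its decentralized version is meant for sensor networks, where transmission is expensive, and it places a copy of the regularizer at every node. Each iteration sends vectors of the size of the image. We ask how much of this traffic is necessary.

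We make the following assumptions throughout.

- **(A1)** $R$ is proper, convex and lower semi-continuous, and its domain lies in the Euclidean unit ball. Every node knows $R$.
- **(A2)** $\|a_i\|\le1$, and $f_i$ is convex and $1$-Lipschitz on $[-1,1]$. Only node $i$ knows $a_i$ and $f_i$.
- **(A3)** The network is connected and known. The nodes share a source of randomness, and local computation is exact and free. Information is conveyed only by finite strings of bits.

The *cost* of a protocol is the largest number of bits that it sends over one link. At the end, all nodes must hold the same *$\varepsilon$-solution*, that is, a point $x$ with $P(x)\le\min P+\varepsilon$.

The constants $1$ in (A1) and (A2) are normalizations. After rescaling, the assumptions cover least squares, $\ell_1$ and logistic losses on a bounded set of images. They also cover Poisson losses with positive background intensity when $a_i^{\mathrm T}x\ge0$ on that set, since such losses extend linearly to negative arguments. A machine that holds several rows simulates several nodes.

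### 1.2 Our Contribution

Let $r=\min\{m,\varepsilon^{-2}\}$. Under (A1)–(A3), Theorem 3.1 gives a protocol that finds an $\varepsilon$-solution with probability at least $9/10$ at cost

$$\tilde O\big(n+r^{3/2}(n+r)^{1/2}\big).\tag{1.2}$$

This has three consequences.

1. If $m\le n^{1/3}$, the cost is $\tilde O(n)$ at every accuracy. The whole reconstruction then needs the traffic of polylogarithmically many iterations of COMMON. Theorem 3.2 gives a lower bound that matches this on every tree, up to logarithmic factors.
2. For all $m\le n$, the cost improves on the bound $\tilde O(mn)$ for collecting the rows by the factor $\min\{m,\sqrt{n/m}\}$, up to logarithms.
3. For any number of rows, the cost is $\tilde O(n)$ once $n\ge\varepsilon^{-6}$.

The bound is the same for every $R$ satisfying (A1), including TV, nuclear norms and semidefinite constraints. It also shows that underdetermined problems can be solved from far fewer than $mn$ scalar measurements of $A$ (Corollary 3.3).

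These results concern the volume of communication. The protocol uses $\tilde O(\sqrt{r(n+r)})$ rounds of summation over the network, and we do not bound its local running time.

### 1.3 Proposed Algorithm

**Reformulation** By subtracting constants, assume $\min R=0$ and $f_i(0)=0$. Then $\min P\in[-1,1]$. Fix a level $\tau\in[-1,1]$ and a small tolerance $\delta>0$, and put $M=m+1$. Define the compact convex sets

$$\mathcal C_0=\{(x,u_0):R(x)\le u_0\le2\}\times\{v\in\mathbb R^M:\|v\|\le1\},$$

$$\mathcal C_i=\{(z_i,u_i):|z_i|\le1,\ f_i(z_i)\le u_i\le2\},\qquad i=1,\dots,m.$$

We look for a point $w$ of $\mathcal C=\mathcal C_0\times\dots\times\mathcal C_m$ with $h(w)=0$. Here $h=\sum_{i=1}^m h_i$ is the affine map into $\mathbb R^M$ given by

$$h_i(w)=(a_i^{\mathrm T}x-z_i)e_i+\frac{u_0+u_i-\tau}{m}\,e_M+\frac\delta m\,v.\tag{1.3}$$

By John's theorem, a compact convex set of dimension $d$ has affine coordinates in which it contains the unit ball of $\mathbb R^d$ and lies in the ball of radius $d$. We use such coordinates for each of the $m+1$ truncated epigraphs, and we leave $v$ unchanged. Then $\mathcal C\subset\mathbb R^N$ with $M\le N\le n+3m+2$.

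Let $H_i$ and $H$ be the linear parts of $h_i$ and $h$, and let $\mathbb B$ be the unit ball. We have

$$\mathbb B\subset\mathcal C\subset N\mathbb B,\qquad \max_{\mathcal C}\|h_i\|\le8,\qquad\|H_i\|\le8,\qquad HH^{\mathrm T}\succeq\delta^2I.\tag{1.4}$$

**State** For $\theta\in\mathbb R^N$, let $\mu_\theta$ be the probability measure on $\mathcal C$ with density proportional to $e^{\langle\theta,w\rangle}$. Define

$$\Lambda(\theta)=\log\int e^{\langle\theta,w\rangle}\,d\mu_0(w),\qquad w(\theta)=\nabla\Lambda(\theta),\qquad\Sigma=\nabla^2\Lambda(\theta).$$

Thus $w(\theta)$ and $\Sigma$ are the mean and covariance of $\mu_\theta$. We also put

$$U=\Sigma^{1/2}H^{\mathrm T},\qquad G=U^{\mathrm T}U=H\Sigma H^{\mathrm T}.$$

Node $i$ stores blocks $0$ and $i$ of $\theta$. Since $\mu_\theta$ is a product measure, the node can compute $h_i(w(\theta))$ and its share $\Sigma^{1/2}H_i^{\mathrm T}$ of $U$.

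The only communication is *summation*: each node supplies a vector, and all nodes learn the sum. A *sketch* with $k$ rows is a $k\times N$ matrix $S$ with independent $\mathcal N(0,1/k)$ entries, drawn from the shared source. If all nodes know $y$, then $SUy$ takes one summation of length $k$. The vector $U^{\mathrm T}S^{\mathrm T}SUy$ takes one more, of length $M$.

**Parameters** Let $\kappa\ge1$, $\kappa=O(\log N)$, be the constant in (2.1) below, and let $C$ be a large absolute constant. Put

$$L=\log\frac N\delta,\qquad\gamma=\frac1{100},\qquad\alpha=\frac{\gamma}{100\sqrt\kappa},\qquad T=\Big\lceil\frac{CL\sqrt N}{\alpha}\Big\rceil,$$

$$k_1=\lceil CLM\rceil,\qquad k_2=\lceil CL(M+\sqrt N)\rceil.$$

In every summation, each entry of each summand is rounded to the nearest multiple of $2^{-b}$ in $[-2^b,2^b]$. Here $b=\lceil C'L^2\rceil$, and the constant $C'$ is large in terms of $C$.

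---

**Algorithm 1** Sketched path following for $h(w)=0$, $w\in\mathcal C$.

Initialize $\theta=0$, $\lambda=1$, $W=I/(8mN)\in\mathbb R^{M\times M}$ and $q=h(w(0))$.

**for** $t=0,1,\dots,T$ **do**

1. Repair $W$ as described below.
2. If $\lambda\|W^{\mathrm T}q\|\le2\alpha$, go to *Finish*.
3. Set $\lambda\leftarrow\lambda-\alpha/\|W^{\mathrm T}q\|$, and then $y=WW^{\mathrm T}\big(\lambda q-h(w(\theta))\big)$.
4. Draw a new sketch $S$ with $k_2$ rows, and set $\theta\leftarrow\theta+\Sigma^{-1/2}S^{\mathrm T}(SUy)$.

**end for**, and report failure.

*Finish.* Starting from $w=w(\theta)$, repeat $\lceil CL\rceil$ times the update $w\leftarrow w-\Sigma H^{\mathrm T}WW^{\mathrm T}h(w)$. Return $w$ if $w\in\mathcal C$ and the computed value of $\|h(w)\|$ is at most $\delta$. Otherwise report failure.

---

**Repair** This step keeps $WW^{\mathrm T}$ close to $G^{-1}$. Draw a new sketch $S$ with $k_1$ rows, and write $\tilde X=W^{\mathrm T}U^{\mathrm T}S^{\mathrm T}SUW$ for the current $W$. A *power run* multiplies a new standard Gaussian vector $\lceil CL\rceil$ times by a given matrix and normalizes the result to a unit vector $z$. If the result is zero, any unit vector is used.

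- (a) Make a power run with $\tilde X$. If $z^{\mathrm T}\tilde Xz\ge1+\gamma/2$, set $W\leftarrow W(I-\frac\gamma8zz^{\mathrm T})^{1/2}$ and repeat (a).
- (b) Make a power run with $2I-\tilde X$. If $z^{\mathrm T}\tilde Xz\le1-\gamma/2$, set $W\leftarrow W(I+\frac\gamma8zz^{\mathrm T})^{1/2}$ and return to (a). Otherwise the repair ends.

The algorithm reports failure if $W$ is changed more than $C(ML+T\sqrt M)$ times in total.

Apart from rounding, the increment of $\theta$ in Step 4 has mean $H^{\mathrm T}y$, which is an approximate Newton step. For small $M$, the step is built from only about $\sqrt N$ numbers. Its error is then about $N^{1/4}$ times as long as its mean, and so lies far outside the region where self-concordance gives information. The main task is to show that this error is harmless for every convex body $\mathcal C$.

### 1.4 Related Work

The communication complexity of convex optimization goes back to Tsitsiklis and Luo [19]. They proved a lower bound of order $n\log(1/\varepsilon)$, and cutting planes give protocols with $\tilde O(n^2)$ bits. Regression and linear programming were studied in [9,20], with upper bounds at least quadratic in the number of variables. Interior point methods with a maintained preconditioner are used in [9].

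First-order methods such as COMMON send an image in each of $O(1/\varepsilon)$ iterations. Lower bounds on the number of rounds are known for methods restricted to certain linear spans [3,17]. Karmarkar, O'Carroll and Sidford [10] solve composite bilinear games of bounded Frobenius norm with $O(\varepsilon^{-2/3})$ matrix-vector products. In our setting, each such product costs at least one image. Thus the best earlier bounds that we know for a general regularizer are no smaller than $n\min\{m,n,\varepsilon^{-2/3}\}$, up to logarithms.

More is known for special regularizers. Random projection and iterative refinement handle ridge regression [21]. Sparsification and sketching handle certain norm constraints, with polynomial dependence on $1/\varepsilon$ [2]. Compression of gradients by shared Gaussian projections appears in [23].

The closest earlier idea is the stochastic central path of Cohen, Lee and Song [6], together with its sketched versions [14,18]. These methods also compress each of about $\sqrt N$ steps to about $\sqrt N$ numbers, in order to reduce running time. Their analysis is coordinatewise or blockwise, and it applies to linear programs and to products of low-dimensional sets. It could plausibly be adapted to TV, but it does not cover a general convex regularizer. We replace it by Lemma 2.3 and by a potential argument that does not need the iterates to stay near the noiseless path.

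The entropic barrier is due to Bubeck and Eldan [4]; see also [1]. Its third derivative was bounded through Poincaré inequalities in [12]. The stopping-time analysis of a covariance process follows Eldan [8]. The potential used for the repair is that of Byrd and Nocedal [5].

## 2 Convergence Analysis

Constants in $O(\cdot)$ are absolute and independent of $C$, unless the dependence is displayed; $\tilde O$ may also hide $C$ and $C'$. We take $\delta$ smaller than a constant chosen after $C$, so that $T\le N/\delta$ and $k_2\le N^2/\delta$. An event is *likely* if its probability, given the past, is at least $1-e^{-9L}$.

We use three published facts.

- **Klartag [11].** There is $\kappa=O(\log N)$ such that every log-concave random vector $X\in\mathbb R^N$ with identity covariance satisfies, for all smooth $\varphi$,
$$\operatorname{Var}\varphi(X)\le\kappa\,\mathbb E\|\nabla\varphi(X)\|^2.\tag{2.1}$$
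- **Lovász and Vempala [15].** A real log-concave variable $X$ of variance one has density at most $1$, and $\mathbb P(X\ge\mathbb EX)\ge1/e$.
- **Davidson and Szarek [7].** For $k\ge M$, all singular values of a $k\times M$ standard Gaussian matrix lie within $\sqrt M+u$ of $\sqrt k$, with probability at least $1-2e^{-u^2/2}$.

**Lemma 2.1** *For every $\theta$, the following hold.*

1. *$\big(12N(1+\|\theta\|)\big)^{-2}I\preceq\Sigma\preceq N^2I$.*
2. *If $\|\Sigma^{-1/2}d\|\le1/e$, then $w(\theta)+d\in\mathcal C$.*
3. *If $w^*+\eta\mathbb B\subset\mathcal C$, then*
$$Y(\theta):=\Lambda(\theta)-\langle\theta,w^*\rangle+N\log(2N/\eta)\ \ge\ \eta\|\theta\|/2.\tag{2.2}$$

*Proof* Fix a unit vector $u$ and put $\sigma^2=u^{\mathrm T}\Sigma u$. By (1.4), $\sigma\le N$. By Chebyshev's inequality, the set $E=\{w\in\mathcal C:|\langle u,w-w(\theta)\rangle|\le2\sigma\}$ has measure at least $3/4$.

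Let $\beta=1/(2N(1+\|\theta\|))$. For $j\in\{\pm1,\pm\frac13\}$, the map $w\mapsto(1-\beta)w+\beta ju$ sends $\mathcal C$ into itself and moves each point by at most $2\beta N$. The image of $E$ therefore has measure at least

$$\tfrac34(1-\beta)^Ne^{-2\beta N\|\theta\|}\ge\tfrac3{4e}>\tfrac14.$$

So two of the four images meet. They lie in slabs of width at most $4\sigma$ whose centers are at least $2\beta/3$ apart. Hence $\sigma\ge\beta/6$, which proves part 1.

The facts from [15] give $\max_{w\in\mathcal C}\langle u,w-w(\theta)\rangle\ge\sigma/e\ge\langle u,d\rangle$. This holds for every $u$, which proves part 2.

For part 3, restrict the integral defining $\Lambda$ to the ball of radius $\eta/2$ centered at $w^*+\eta\theta/(2\|\theta\|)$, or at $w^*$ if $\theta=0$. This ball has $\mu_0$-measure at least $(\eta/2N)^N$. Jensen's inequality on it gives (2.2). ∎

The next estimate is standard, and we include its short proof.

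**Lemma 2.2** *Let $\mathcal M_t=\sum_j\int_0^tV_j\,dB_j$ for $0\le t\le1$, where $B$ is a standard Brownian motion. Suppose that the adapted processes $V_j$ are either symmetric $d\times d$ matrices with $\sum_jV_j^2\preceq\sigma^2I$, or vectors in $\mathbb R^d$ with $\sum_j\|V_j\|^2\le\sigma^2$. If $d\le N^2$, then*

$$\mathbb P\big(\sup_t\|\mathcal M_t\|>6\sigma\sqrt L\big)\le e^{-14L}.$$

*Proof* The second derivative of $\operatorname{tr}\exp$ at a symmetric matrix $Z$, in direction $V$, is at most $\operatorname{tr}(e^ZV^2)$. This follows in an eigenbasis of $Z$ from $(e^a-e^{a'})/(a-a')\le(e^a+e^{a'})/2$.

By Itô's formula, $e^{-\beta^2\sigma^2t/2}\operatorname{tr}e^{\beta\mathcal M_t}$ is therefore a supermartingale for each real $\beta$. The maximal inequality with $\beta=\pm6\sqrt L/\sigma$ bounds the probability by $2de^{-18L}$. The vector case follows by replacing a vector $V$ with the matrix $\left(\begin{smallmatrix}0&V^{\mathrm T}\\V&0\end{smallmatrix}\right)$. ∎

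We now come to the main estimate. A random tilt of length about $N^{1/4}$ has little effect on any fixed $M$-dimensional projection of the mean and covariance.

**Lemma 2.3** *Let $\Lambda_0$ be the logarithmic Laplace transform of a compactly supported log-concave probability measure on $\mathbb R^N$ with mean zero and identity covariance. Let $O\in\mathbb R^{N\times M}$ have orthonormal columns, and let $Q$ be an orthogonal projection. Suppose $\|g\|\le2\alpha$ and $0\le s\le2\alpha^2/k_2$, and let $\xi$ be a standard Gaussian vector.*

*With probability at least $1-e^{-10L}$, every $\vartheta$ within distance $\gamma\alpha/10$ of $g+\sqrt s\,Q\xi$ satisfies*

$$\|O^{\mathrm T}(\nabla\Lambda_0(\vartheta)-g)\|\le3\gamma\alpha,\tag{2.3}$$

$$\|O^{\mathrm T}\nabla^2\Lambda_0(\vartheta)O-I\|_F\le\gamma,\tag{2.4}$$

$$\Lambda_0(\vartheta)\le16\alpha^2\sqrt N.\tag{2.5}$$

*Proof* **Derivative bounds.** Consider a point where $K=\nabla^2\Lambda_0\preceq2I$. Let $X$ be a centered sample from the corresponding tilted measure, which is log-concave with covariance $K$. For a symmetric matrix $V$, inequality (2.1) and a linear change of variables give

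$$\operatorname{Var}(X^{\mathrm T}VX)\le2\kappa\,\mathbb E\|2VX\|^2\le16\kappa\|V\|_F^2.$$

The derivatives of $\Lambda_0$ are cumulants. If each symmetric matrix argument contracts two indices, then

$$\nabla^3\Lambda_0[u,V]=\operatorname{Cov}(\langle u,X\rangle,X^{\mathrm T}VX),$$

$$\nabla^4\Lambda_0[V,V']=\operatorname{Cov}(X^{\mathrm T}VX,X^{\mathrm T}V'X)-2\operatorname{tr}(VKV'K).$$

The Cauchy–Schwarz inequality yields

$$|\nabla^3\Lambda_0[u,V]|\le6\sqrt\kappa\,\|u\|\|V\|_F,\qquad|\nabla^4\Lambda_0[V,V']|\le24\kappa\|V\|_F\|V'\|_F.\tag{2.6}$$

Choose an orthonormal basis $(e_j)$ of eigenvectors of $Q$, and let $K_j$ be the matrix $\nabla^3\Lambda_0[e_j]$. Since the tensor is symmetric, $\sum_j\|K_ju\|^2=\|\nabla^3\Lambda_0[u]\|_F^2$. Hence

$$\sum_jK_j^2\preceq36\kappa I,\qquad\sum_j\|O^{\mathrm T}K_jO\|_F^2\le36\kappa M.\tag{2.7}$$

**The covariance.** Let $\vartheta_t=tg+\sqrt s\,QB_t$ for $0\le t\le1$, where $B$ is a Brownian motion with $B_1=\xi$. Put $K(t)=\nabla^2\Lambda_0(\vartheta_t)$, and stop the process when $\|K(t)-I\|$ reaches $\gamma$. Until then,

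$$dK=\Big(\nabla^3\Lambda_0[g]+\frac s2\nabla^4\Lambda_0[Q]\Big)dt+\sqrt s\,\nabla^3\Lambda_0[Q\,dB].$$

By (2.6), the drift has Frobenius norm at most $12\sqrt\kappa\,\alpha+12\kappa s\sqrt N\le\gamma/5$.

Apply Lemma 2.2 and (2.7) twice: to the stopped martingale part as a matrix, and to its compression by $O$ as a vector in $\mathbb R^{M^2}$. Outside the two exceptional events, both stay bounded by $36\sqrt{\kappa sML}\le\gamma/5$. The process then never stops, and

$$\|K(1)-I\|\le2\gamma/5,\qquad\|O^{\mathrm T}K(1)O-I\|_F\le2\gamma/5.$$

**The mean.** Itô's formula also gives

$$\nabla\Lambda_0(\vartheta_1)-g=\int_0^1(K-I)g\,dt+\frac s2\int_0^1\nabla^3\Lambda_0[Q]\,dt+\sqrt s\int_0^1KQ\,dB.$$

The first term has norm at most $2\gamma\alpha$. By (2.6), the second has norm at most $3s\sqrt{\kappa N}\le\gamma\alpha/10$. Three more applications of Lemma 2.2 to stopped martingales give the following bounds for large $C$.

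- The image of the third term under $O^{\mathrm T}$ has norm at most $12\sqrt{sML}\le\gamma\alpha/2$.
- The third term has norm at most $12\sqrt{sNL}\le\alpha N^{1/4}$.
- $\|\sqrt s\,Q\xi\|\le\alpha N^{1/4}$.

**The perturbation.** Move along the segment from $\vartheta_1$ to $\vartheta$. By (2.6) and continuity, the Hessian stays below $2I$ and changes by at most $\gamma/100$ in Frobenius norm. The gradient changes by at most $\gamma\alpha/5$. This proves (2.3) and (2.4).

Both $\|\vartheta\|$ and $\|\nabla\Lambda_0(\vartheta)\|$ are at most $4\alpha N^{1/4}$. Convexity gives $\Lambda_0(\vartheta)\le\langle\nabla\Lambda_0(\vartheta),\vartheta\rangle$, which proves (2.5). The five exceptional events have total probability at most $5e^{-14L}\le e^{-10L}$. ∎

**Rounding** In the iterations analyzed below, $\|\theta\|$ and $\|W\|$ are $e^{O(L)}$. By Lemma 2.1 and (1.4), so are the norms of $\Sigma^{\pm1}$ and $G^{\pm1}$. It is likely that each Gaussian sample also has norm $e^{O(L)}$.

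Every vector summed in a power run, in Steps 3 and 4, or in *Finish* arises from the stored variables through $O(CL)$ affine operations with these matrices. It therefore has norm $e^{O(CL^2)}$ and error at most $2^{-b}e^{O(CL^2)}$. For large $C'$ there is no overflow, and these errors are below $e^{-CL^2}$. Errors from different iterations need not be added, because all our invariants refer to the values of $\theta,\lambda,q,W$ actually stored.

For the repair, put $X=W^{\mathrm T}GW$ and

$$\Psi=\operatorname{tr}X-\log\det X-M\ \ge0.$$

Since $\|X\|\le2\Psi+2$, bounds $e^{O(L)}$ on $\Psi$ and $\|\theta\|$ imply such a bound on $\|W\|$.

**Lemma 2.4** *Suppose that $\|\theta\|$ and $\Psi$ are $e^{O(L)}$ when a repair starts. If one likely event for the sketch and one for each power run occur, then every change of $W$ decreases $\Psi$ by at least $\gamma^2/64$, and $\|X-I\|\le\gamma$ when the repair ends.*

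*Proof* The matrix $O=UG^{-1/2}$ has orthonormal columns. By [7], it is likely that $\|O^{\mathrm T}S^{\mathrm T}SO-I\|\le\gamma/10$. Then, for every $W$ at once,

$$(1-\gamma/10)X\preceq\tilde X\preceq(1+\gamma/10)X.\tag{2.8}$$

Consider a change of $W$, and put $\rho=z^{\mathrm T}Xz$. By (2.8), $\rho\ge1+\gamma/4$ in case (a) and $\rho\le1-\gamma/4$ in case (b), with room for rounding. Let $c=-\gamma/8$ in case (a) and $c=\gamma/8$ in case (b). The increment of $\Psi$ is

$$c\rho-\log(1+c)\le c(\rho-1)+c^2\le-\gamma^2/64.$$

Now consider a power run with a positive semidefinite matrix whose largest eigenvalue is $\ell\ge1$. It is likely that the starting vector has norm at most $e^L$ and a component of size at least $e^{-10L}$ along a fixed top eigenvector. The run then ends with a vector of norm at least $e^{-10L}$, so rounding is negligible. The eigenvalues below $(1-\gamma/20)\ell$ carry a fraction at most

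$$e^{22L}(1-\gamma/20)^{2CL}\le\gamma/40$$

of its squared norm. Hence the computed Rayleigh quotient is at least $(1-\gamma/10)\ell$.

It follows that $\tilde X\preceq(1+0.61\gamma)I$ when (a) makes no change. In particular, $2I-\tilde X$ is then positive semidefinite. If (b) also makes no change, then $\tilde X\succeq(1-0.61\gamma)I$. Together with (2.8), this gives $\|X-I\|\le\gamma$. ∎

**Theorem 2.5** *Under (A1)–(A3), Algorithm 1 has the following properties.*

1. *It performs $\tilde O(\sqrt{MN})$ summations, of total length $\tilde O(N+M^{3/2}N^{1/2})$, where $\tilde O$ hides powers of $L$.*
2. *Any point $w$ that it returns lies in $\mathcal C$ and satisfies $\|h(w)\|\le2\delta$.*
3. *If $\tau\ge\min P$, it returns a point with probability at least $1/2$.*

*Proof* There are $\tilde O(\sqrt{MN})$ power runs, and each uses $\tilde O(1)$ summations of length $\tilde O(M)$. Steps 3 and 4 use $O(T)$ summations of length at most $k_2$. *Finish* uses $\tilde O(1)$ summations of length at most $N$. This proves part 1. Part 2 follows from the final test, since by (1.4) its summands cannot overflow when $w\in\mathcal C$. We prove part 3 in five steps.

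**Step 1: an interior solution.** Let $x^*$ minimize $P$. Take

$$x=x^*,\qquad z_i=a_i^{\mathrm T}x^*,\qquad u_i=f_i(z_i),\qquad u_0=\tau-\frac1m\sum_{i=1}^mu_i,\qquad v=0.$$

Then $R(x^*)\le u_0\le2$, so this defines a point $w^\circ\in\mathcal C$ with $h(w^\circ)=0$.

Put $\eta=\delta/(16m)$. In the coordinates of (1.4), let $w^*$ be $(1-\eta)w^\circ$ with its $v$-block replaced by $-\eta h(0)/\delta$. This block has norm at most $1/2$. Hence

$$h(w^*)=0,\qquad w^*+\eta\mathbb B\subset\mathcal C.$$

Define $Y$ by (2.2), so that $Y\ge0$ and $Y(0)\le3NL$. Put

$$\Gamma=3NL+17\alpha^2\sqrt N\,T\le4CNL,\qquad\bar Y=8(T+1)\Gamma.$$

Call an iteration *good* if all earlier iterations were good, $Y(\theta)\le\bar Y$ at its start, and all the likely events specified for it occur. By (2.2), $\|\theta\|=e^{O(L)}$ at the start of a good iteration.

**Step 2: invariants.** We show by induction that, as long as iterations are good,

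$$\|G^{-1/2}(h(w(\theta))-\lambda q)\|\le\alpha/10,\tag{2.9}$$

and that each update of $\theta$ increases $\Psi$ by at most $2\gamma^2\sqrt M$.

Initially, the left side of (2.9) is a rounding error. Also $e^{-O(L)}I\preceq X\preceq I$, so $\Psi=O(ML)$. By the induction hypothesis and Lemma 2.4, $\Psi$ remains $e^{O(L)}$ and the limit on changes of $W$ is not exceeded. The matrix $Z=G^{1/2}WW^{\mathrm T}G^{1/2}$ has the same eigenvalues as $X$, so $\|Z-I\|\le\gamma$ after each repair.

Consider a good iteration that does not go to *Finish*, and mark the updated quantities by primes. Define

$$u=\frac{G^{-1/2}q}{\|G^{-1/2}q\|},\qquad D=\lambda\|G^{-1/2}q\|,\qquad a=(\lambda-\lambda')\|G^{-1/2}q\|,$$

and let $p$ be the vector whose norm appears in (2.9). Steps 2 and 3 of the algorithm give

$$D\ge\alpha,\qquad0.99\alpha\le a\le1.01\alpha,\qquad\lambda'=\lambda(1-a/D)>0.\tag{2.10}$$

The desired change of $G^{-1/2}h(w(\theta))$ is $d=-au-p$. Up to rounding, $G^{1/2}y=Zd$. Therefore $\|G^{1/2}y-d\|\le2\gamma\alpha$ and $0<\|Uy\|\le1.2\alpha$.

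Let $Q$ be the projection orthogonal to $Uy$. Condition on $SUy$, and put $\chi=\|SUy\|^2/\|Uy\|^2$. Since $SQ$ is independent of $SUy$, we may write

$$S^{\mathrm T}SUy=g+\sqrt s\,Q\xi,\qquad g=\chi Uy,\qquad s=\chi\|Uy\|^2/k_2,\tag{2.11}$$

where $\xi$ is a standard Gaussian vector. It is likely that $|\chi-1|\le\gamma$. With $O=UG^{-1/2}$, we then have

$$\|g\|\le2\alpha,\qquad s\le2\alpha^2/k_2,\qquad\|O^{\mathrm T}g-d\|\le4\gamma\alpha.\tag{2.12}$$

Apply Lemma 2.3 to

$$\Lambda_0(\vartheta)=\Lambda(\theta+\Sigma^{-1/2}\vartheta)-\Lambda(\theta)-\langle\Sigma^{-1/2}\vartheta,w(\theta)\rangle.$$

This is the logarithmic Laplace transform of $\Sigma^{-1/2}(w-w(\theta))$ under $\mu_\theta$. As our likely event we require the conclusion of the lemma for **both** $\xi$ and $-\xi$. The actual step $\vartheta=\Sigma^{1/2}(\theta'-\theta)$ differs from (2.11) only by rounding, so the lemma applies to it.

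The actual change of $G^{-1/2}h(w(\theta))$ is $O^{\mathrm T}\nabla\Lambda_0(\vartheta)$. By (2.3) and (2.12),

$$\|G^{-1/2}(h(w(\theta'))-\lambda'q)\|=\|O^{\mathrm T}\nabla\Lambda_0(\vartheta)-d\|\le7\gamma\alpha.$$

By (2.4), $G'=G^{1/2}(I+E)G^{1/2}$ with $\|E\|_F\le\gamma$. Since $7\gamma/\sqrt{1-\gamma}\le1/10$, the invariant (2.9) is restored. The increment of $\Psi$ is

$$\operatorname{tr}((Z-I)E)+\operatorname{tr}E-\log\det(I+E)\le\gamma^2\sqrt M+\gamma^2\le2\gamma^2\sqrt M.$$

This completes the induction.

**Step 3: the distances $D$ are small on average.** In the same iteration,

$$Y(\theta')-Y(\theta)=\langle\vartheta,\Sigma^{-1/2}(w(\theta)-w^*)\rangle+\Lambda_0(\vartheta).$$

Since $h(w^*)=0$, the contribution of $g$ to the inner product is

$$\chi\langle y,h(w(\theta))\rangle=\langle O^{\mathrm T}g,Du+p\rangle\le-0.85\alpha D+0.2\alpha^2\le-\alpha D/2.$$

Here we used (2.9), (2.10) and (2.12). Rounding contributes at most $\alpha^2$. With (2.5), we obtain

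$$Y(\theta')+\frac\alpha2D\le Y(\theta)+\zeta+17\alpha^2\sqrt N,\qquad\zeta=\sqrt s\,\langle Q\xi,\Sigma^{-1/2}(w(\theta)-w^*)\rangle.\tag{2.13}$$

Attach the index $t$ to the quantities of iteration $t$. Let $I_t$ be the indicator that iterations $0,\dots,t-1$ were good and each updated $\theta$, with $I_0=1$.

The reflection $S\mapsto S(I-2Q)$ of the sketch in Step 4 preserves its conditional law, its norm and $SUy$. It changes the sign of $Q\xi$. Because we required Lemma 2.3 for both signs, the reflection preserves $I_{t+1}$. Hence $\mathbb E[\zeta_tI_{t+1}]=0$.

Multiply (2.13) by $I_{t+1}$, take expectations, and use $Y\ge0$ and $I_{t+1}\le I_t$. Summing gives

$$\mathbb E[Y(\theta_t)I_t]+\frac\alpha2\,\mathbb E\sum_{j<t}D_jI_{j+1}\le\Gamma,\qquad0\le t\le T.$$

By Markov's inequality, each of the following two statements fails with probability at most $1/8$:

$$\max_{t\le T}Y(\theta_t)I_t\le\bar Y,\qquad\sum_{t<T}D_tI_{t+1}\le16\Gamma/\alpha.\tag{2.14}$$

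There are at most $e^{3L}$ likely events, so the probability that one of them fails is less than $1/4$. Thus, with probability at least $1/2$, (2.14) holds and every executed iteration is good. Assume this from now on.

**Step 4: termination.** Suppose that iterations $0,\dots,T-1$ all update $\theta$. By (2.10), (2.14) and the Cauchy–Schwarz inequality,

$$\log\frac1{\lambda_T}\ge\sum_{t<T}\frac{0.99\alpha}{D_t}\ge\frac{0.99\alpha T^2}{\sum_{t<T}D_t}\ge\frac{\alpha^2T^2}{17\Gamma}\ge\frac{CL}{68}.$$

On the other hand, $\|W^{\mathrm T}q\|/\alpha=e^{O(L)}$ with a constant independent of $C$. For large $C$, iteration $T$ therefore goes to *Finish*.

**Step 5: the final correction.** On entering *Finish*, the stopping test and (2.9) give $\|G^{-1/2}h(w)\|\le3\alpha$. Up to rounding, each update multiplies $G^{-1/2}h(w)$ by $I-Z$, which has norm at most $\gamma$. After $\lceil CL\rceil$ updates we have $\|h(w)\|\le\delta/2$.

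The total displacement satisfies

$$\|\Sigma^{-1/2}(w-w(\theta))\|\le\frac{3\alpha(1+\gamma)}{1-\gamma}+\frac\alpha2<\frac1e,$$

where $\alpha/2$ covers rounding. So $w\in\mathcal C$ by Lemma 2.1, and $w$ is returned. ∎

## 3 Communication Bounds

We now return to the reconstruction problem and prove the main result.

**Theorem 3.1** *Assume (A1)–(A3). Let $0<\varepsilon<1/2$ and $r=\min\{m,\varepsilon^{-2}\}$. There is a protocol after which, with probability at least $9/10$, all nodes hold the same $\varepsilon$-solution of (1.1). Every link carries at most*

$$O\Big(\big(n+r^{3/2}(n+r)^{1/2}\big)\log^{c}(n/\varepsilon)\Big)$$

*bits, where $c$ and the implied constant are absolute. The protocol consists of $\tilde O(\sqrt{r(n+r)})$ summations.*

*Proof* **Using all rows.** Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon$, with $\delta\le\varepsilon/12$. If Algorithm 1 returns a point at level $\tau$, then (1.3) and Theorem 2.5 give

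$$|a_i^{\mathrm T}x-z_i|\le3\delta,\qquad u_0+\frac1m\sum_{i=1}^mu_i\le\tau+3\delta.$$

Hence $P(x)\le\tau+6\delta\le\tau+\varepsilon/2$. Every node knows $x$, because it belongs to block $0$.

Now bisect the interval $[\tau_-,\tau_+]=[-1,1]$, starting with a fixed minimizer of $R$ as the current image. At each midpoint, run Algorithm 1 independently $O(\log(1/\varepsilon))$ times. If some run returns a point, keep its image and lower $\tau_+$ to the midpoint. Otherwise raise $\tau_-$ to the midpoint. Stop when $\tau_+-\tau_-\le\varepsilon/2$.

The current image always satisfies $P(x)\le\tau_++\varepsilon/2$. By Theorem 2.5 and a union bound, $\tau_-\le\min P$ holds throughout with probability at least $19/20$. The final image is then an $\varepsilon$-solution.

Each summation is carried out by adding the rounded vectors exactly along a spanning tree and sending the result back. This costs $O(b+\log m)$ bits per entry on each link. Since $N=O(n+m)$, Theorem 2.5 gives the stated bounds whenever $m=O(\varepsilon^{-2})$.

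**Sampling rows.** Suppose $m>m':=\lceil(320/\varepsilon)^2\rceil$. Use the shared source to draw $m'$ independent uniform indices. Let $F$ and $\hat F$ be the average losses over all rows and over the sampled rows.

Recall that $f_i(0)=0$. By symmetrization and the contraction principle for Rademacher averages [13], the expected supremum over the unit ball of each of $F-\hat F$ and $\hat F-F$ is at most

$$\frac2{m'}\,\mathbb E\Big\|\sum_{j=1}^{m'}\sigma_ja_{i_j}\Big\|\le\frac2{\sqrt{m'}},$$

where the $\sigma_j$ are independent random signs. Both suprema are nonnegative. Thus $\sup|F-\hat F|\le\varepsilon/4$ with probability at least $19/20$.

In that event, an $\varepsilon/2$-solution of the sampled problem is an $\varepsilon$-solution of (1.1). Apply the first part of the proof to the sampled problem. A node drawn several times plays several roles. Nodes that are not drawn contribute zero to all sums and maintain only the public variables. ∎

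The term $n$ cannot be removed. The following counting argument is of the kind used in [19].

**Theorem 3.2** *Let $m,n\ge2$, let $R$ be the indicator function of the unit ball, and let $\varepsilon$ be smaller than an absolute constant. Consider a protocol that, for all data satisfying (A2), gives every node an $\varepsilon$-solution with probability at least $2/3$. For each link whose removal disconnects the network, the protocol sends $\Omega(n\log(1/\varepsilon))$ bits over that link in the worst case.*

*Proof* Give all nodes on the larger side of the link the same unit row $a$ and the loss $f_i(z)=-z$. Give the other nodes zero data. An $\varepsilon$-solution satisfies $a^{\mathrm T}x\ge1-2\varepsilon$, and hence $\|x-a\|\le2\sqrt\varepsilon$.

The unit sphere contains $\exp(\Omega(n\log(1/\varepsilon)))$ points at mutual distances greater than $4\sqrt\varepsilon$. Fix the randomness so that the protocol succeeds for at least two thirds of these choices of $a$. The corresponding outputs on the smaller side are distinct, and they are determined by the bits sent over the link. The bound follows. ∎

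Thus, on every tree with $m\ge2$ nodes and for small $\varepsilon$, the optimal worst-case cost under (A1)–(A3) is $\tilde\Theta(n)$ whenever $\min\{m,\varepsilon^{-2}\}\le n^{1/3}$.

The protocol also gives a result in the vector-matrix-vector query model of [16].

**Corollary 3.3** *Let $m\le n$, and let the data of (1.1) satisfy the convexity and size conditions in (A1) and (A2). Suppose that $R$ and the $f_i$ are known, while $A$ is accessible only through scalar queries $y^{\mathrm T}Ax$. With unrestricted computation, an $\varepsilon$-solution can be found with probability at least $9/10$ from $\tilde O(n+m^{3/2}n^{1/2})$ adaptive queries.*

*Proof* By (1.3), each entry of each sum in Algorithm 1 is a known number plus $y^{\mathrm T}Ax$, for known vectors $y$ and $x$. One query therefore evaluates it. The analysis applies unchanged when sums are exact. ∎

## 4 Concluding Remarks

When the nodes share the regularizer and a random source, a reconstruction from at most $n^{1/3}$ measurements needs little more communication than announcing its result. The proof uses no structure of the regularizer beyond convexity and a bounded domain. The Poincaré inequality (2.1) takes the place of the coordinatewise control used in earlier sketched interior point methods.

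We have not shown that the term $m^{3/2}n^{1/2}$ is necessary. It comes only from the repair of $W$, and all other steps cost $\tilde O(n+m^2)$. Whether $\tilde O(n+m^2)$ bits suffice for every convex regularizer remains open. The algorithm also evaluates means and covariances of log-concave measures, so it is not yet a practical replacement for primal-dual methods, and we report no numerical tests.
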